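\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}[1]{\par\medskip\noindent{\sc Proof of #1.}\ }{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\F}{{\cal F}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Markov chains observed without order:\\ operator bounds and the Bayes risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Markov chains share a stationary distribution $\pi$, and their one-step transition probabilities dominate $\alpha\pi$. A path of length $n$ is observed with its time order removed. If one chain has a bounded transition density, minus the logarithm of the Bayes risk is shown to be of exact order $\E_\pi\min\{p(\xi_0,\xi_1),n\}$. Here $p$ is the transition density of the other chain, taken to be infinite on the singular part. For two reversible chains a corresponding formula holds as soon as one density is $O(n)$. The constants depend only on $\alpha$ and on the bound for the density. We also find the order of the relative entropy with respect to independent sampling.
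\end{abstract}

\section{Introduction}

Throughout, $P$ and $\tilde P$ are transition kernels on a phase space $(\Sp,{\cal S})$ with a countably generated $\sigma$-algebra, and they have a common stationary distribution $\pi$. We write $\{\xi_k\}_{k\ge0}$ for the chain, and $\E_x$, $\E_\pi$ for expectations under $P$ when $\xi_0=x$ or $\xi_0$ has law $\pi$. A tilde marks the same objects for $\tilde P$. The kernel $\Pi(x,\cdot)=\pi$ describes independent sampling.

A bounded measurable function $K_n$ on $\Sp^n$ determines the operator
\begin{equation}\label{op}
({\bf K}_ng)(x)=\E_x[K_n(\xi_1,\ldots,\xi_n)g(\xi_n)]
\end{equation}
on bounded functions with the supremum norm. If $K_n=I_A$ we denote it by ${\bf K}_{n,A}$. Using the spectral method of S. Nagaev (1957), Szewczak (2007) expanded these operators for the events $A=\{f(x_1)+\cdots+f(x_n)<z\sigma\sqrt n\}$. His Condition $(\Psi)$ places $P(x,\cdot)$ between two multiples of a fixed measure, so that all hypotheses on $f$ can be checked as for independent summands. One motivation was the theory of large deviations, which A. Nagaev (2001) had applied to the Bayes risk in discriminating between two Markov chains.

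The events just mentioned are symmetric in $x_1,\ldots,x_n$. We ask how far a chain can be compared with independent sampling, or with another chain, on {\em all} symmetric events at once, and what is lost when the upper bound in $(\Psi)$ is dropped. In statistical terms, the path is observed without its order, and we look for the Bayes risk
\[
R_n(x)=\frac12\inf_{A\ \rm symmetric}
\bigl\{({\bf K}_{n,A}1)(x)+(\tilde{\bf K}_{n,A^c}1)(x)\bigr\}.
\]

Since the chains share $\pi$, the law of large numbers does not separate them. For fixed strictly positive matrices, the local theorem of Kolmogorov (1949) shows that $R_n(x)$ stays away from zero. On a general phase space the closest work is that of de Bernardini, Gallesco and Popov (2018). They bound the total variation distance between the local times of a chain and of an independent sample, uniformly in $n$, when the transition density is regular and uniformly close to one. Related results on indistinguishability concern samples of pairs whose pairing is lost (Bai and Hsing, 2005; Harchaoui, Liu and Pal, 2020) and shuffled independent observations (Han and Niles-Weed, 2024). Pemmasani (2026) describes when two finite chains in continuous time have exactly the same occupation law.

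Our aim is the rate at which two chains do separate. Suppose that $P(x,\cdot)\ge\alpha\pi$ and $\alpha\pi\le\tilde P(x,\cdot)\le\beta\pi$. Let $p$ be the density of $\pi(\dd x)P(x,\dd y)$ with respect to $\pi^2=\pi\times\pi$, and put $p=\infty$ on a $\pi^2$-null set carrying the singular part. We prove that
\begin{equation}\label{main}
\ln\frac1{R_n(x)}\ \asymp\ {\cal E}_n:=\E_\pi\min\{p(\xi_0,\xi_1),n\}
\end{equation}
for all $n$ and $x$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants. In (\ref{main}) these depend only on $\alpha$ and $\beta$, so the phase space and the kernels may change with $n$. The formula covers risks that stay bounded below, and risks that decay at a polynomial, stretched exponential or exponential rate.

Section 2 contains the statements. Section 3 develops exponential estimates for sums over pairs of observations, which take the place of the spectral method. The theorems are proved in Section 4.

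\section{The main results}

Of Condition $(\Psi)$ we keep only the lower half.

\medskip\noindent
Condition $(\Psi_-)$: {\it there is $\alpha\in(0,1/2]$ such that $P(x,B)\ge\alpha\pi(B)$ for all $x\in\Sp$ and $B\in{\cal S}$.}

\medskip\noindent
It allows unbounded densities and singular components. Below $\beta\ge1$, and $c,C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $\alpha$, and on $\beta$ where $\beta$ occurs in the hypotheses.

Put $\omega(u)=u^2/2$ for $|u|\le1$ and $\omega(u)=|u|-1/2$ for $|u|>1$. For a finite signed measure $m$ on $\Sp^2$ with Lebesgue decomposition $m=\dot m\,\pi^2+m^s$, let
\[
\Delta_n(m)=n^2\int\omega(\dot m/n)\,\dd\pi^2+n|m^s|(\Sp^2).
\]
Thus values of the density below $n$ are counted quadratically and larger ones linearly. Write $\Lambda(\dd x,\dd y)=\pi(\dd x)P(x,\dd y)$ and
\[
\delta_n=\Delta_n(\Lambda-\tilde\Lambda).
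\]
The first theorem compares two chains on every nonnegative symmetric function.

\begin{theorem}\label{t1}
Let $P$ and $\tilde P$ satisfy $(\Psi_-)$, and let $\tilde P(x,\cdot)\le P(x,\cdot)+\beta\pi$ for all $x$. There is an absolute constant $C_0$ such that, with $\theta=e^{-C_0\beta/\alpha}$, for all $n$ and all symmetric $K_n=K_n(\xi_1,\ldots,\xi_n)\ge0$,
\begin{equation}\label{cmp}
\E_\pi K_n\ \ge\ \bigl(e^{-C_0\delta_n}\,\tilde\E_\pi K_n^{\theta}\bigr)^{1/\theta}.
\end{equation}
Consequently, for $g\ge0$ and all $x$,
\[
({\bf K}_nPg)(x)\ge\alpha^2\bigl(e^{-C_0\delta_n}\,\tilde\E_\pi K_n^{\theta}\bigr)^{1/\theta}\pi(g).
\]
\end{theorem}

The choice $\tilde P=\Pi$, $\beta=1$ is always admissible. Hence a lower bound for the probability of a symmetric event under independent sampling, however small, gives a lower bound for the chain. For events $\{f(\xi_1)+\cdots+f(\xi_n)\in B\}$ this needs no moment or Cram\'er condition.

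The next theorem shows that $\delta_n$ is the right exponent. Let $a_n$ be the Hellinger affinity of the two stationary laws of $(\xi_1,\ldots,\xi_n)$, restricted to symmetric events.

\begin{theorem}\label{t2}
Let $P$ and $\tilde P$ satisfy $(\Psi_-)$.

{\rm(a)} For all $n$ and $x$ we have $-\ln a_n\le C\delta_n$ and $R_n(x)\ge ce^{-C\delta_n}$.

{\rm(b)} Assume in addition one of the following:
\begin{itemize}
\item[\rm(i)] both chains are reversible and $\tilde P(x,\cdot)\le\beta n\pi$ for all $x$;
\item[\rm(ii)] $\tilde P(x,\cdot)\le\beta\pi$ for all $x$.
\end{itemize}
Then $-\ln a_n\ge c\delta_n-C$, and there is a symmetric event $A$ with
\begin{equation}\label{sep}
\|{\bf K}_{n,A}\|+\|\tilde{\bf K}_{n,A^c}\|\le Ce^{-c\delta_n}.
\end{equation}
Hence $\ln(1/R_n(x))\asymp1+\delta_n$ uniformly in $x$, and in case {\rm(ii)} formula (\ref{main}) holds. In case {\rm(i)} we also have $-\ln a_n\asymp\delta_n$ provided $n\ge16\alpha^{-3}$.
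\end{theorem}

In a scheme of series satisfying (i) with fixed $\alpha,\beta$, the total variation distance between the stationary unordered samples therefore tends to $0$ if and only if $\delta_n\to0$. It tends to $1$ if and only if $\delta_n\to\infty$.

Let $H_n$ be the relative entropy of the stationary law of $(\xi_1,\ldots,\xi_n)$ with respect to $\pi^n$, both restricted to symmetric events.

\begin{theorem}\label{t3}
If $P$ satisfies $(\Psi_-)$, then for $n\ge2$
\[
1+H_n\ \asymp\ n\,\E_\pi\ln\Bigl(1+\frac{p(\xi_0,\xi_1)}n\Bigr),
\]
the two sides being finite or infinite together.
\end{theorem}

For the ordered path the entropy is $(n-1)\E_\pi\ln p(\xi_0,\xi_1)$. So, up to constants, forgetting the order replaces $p$ by $1+p/n$.

We illustrate the results by a finite and a continuous phase space.

\begin{corollary}\label{c1}
Let $(p_{ij})$ and $(\tilde p_{ij})$ be transition matrices on $\{1,\ldots,d\}$, reversible with respect to $\pi$, with $p_{ij},\tilde p_{ij}\ge\alpha\pi_j$. If $n\min_j\pi_j\ge1$, then
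\[
\ln\frac1{R_n(x)}\asymp1+\sum_{i,j}\frac{\pi_i}{\pi_j}(p_{ij}-\tilde p_{ij})^2 ,
\]
with constants depending on $\alpha$ but not on $d$.
\end{corollary}

\begin{corollary}\label{c2}
Let $\pi$ be the uniform law on the circle, and let $P$ preserve $\pi$ and have a density $p(x,y)\asymp{\rm dist}(x,y)^{-q}$, where $0\le q<1$. Take $\tilde P=\Pi$. Then for $n\ge2$, with constants depending on $P$,
\[
\ln\frac1{R_n(x)}\asymp1+H_n\asymp
\begin{cases}
1,&q<1/2,\\
\ln n,&q=1/2,\\
n^{2-1/q},&q>1/2.
\end{cases}
\]
\end{corollary}

Note also that ${\cal E}_n/n\to\Lambda^s(\Sp^2)$. Thus for a fixed pair as in (ii), the risk decays exponentially exactly when $\Lambda$ has a singular part.

Three examples explain the hypotheses.
\begin{itemize}
\item Uniform ergodicity cannot replace $(\Psi_-)$ in Theorem \ref{t2}(a). If $\xi_k=(\eta_k,\eta_{k+1})$ with independent uniform $\eta_k$, and $\tilde P=\Pi$, then $a_n=0$ for $n\ge2$.
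\item Without reversibility the additive constant is needed. The chain on ${\mathbb R}/{\mathbb Z}$ with density $1+\frac12\sin2\pi(y-x)$ and its time reversal have $a_n=1$ and $\delta_n>0$.
\item Some upper bound on one kernel is needed in (b). Let $\pi$ be atomless, and let the chains stay in place with probabilities $1/2$ and $1/2-t$, drawing from $\pi$ otherwise. Then $\delta_n\ge nt$, whereas $-\ln a_n=O(nt^2)$.
\end{itemize}
We determine orders of magnitude only. The sharp constants are not found here, nor is the order of the risk for pairs outside (i) and (ii).

\section{Pair statistics}

The function $\omega$ is even and convex, and
\begin{gather}
\omega(u)\le\min\{|u|,u^2/2\},\qquad \omega'(u)^2\le\min\{1,2\omega(u)\},\qquad
\omega(tu)\le t^2\omega(u)\quad(t\ge1),\label{w1}\\
\omega(u+v)\le2\omega(u)+2\omega(v),\qquad
\omega(u+v)\le\omega(u)+\omega'(u)v+2\omega(v).\label{w2}
\end{gather}
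The last inequality follows from $|\omega'(u+t)-\omega'(u)|\le2\min\{|t|,1\}$. For functions on $\Sp^2$, $\|\cdot\|_2$ is the norm of $L^2(\pi^2)$. For kernels $Q_1,Q_2$, we write $m(Q_1\otimes Q_2)$ for the image of $m$ when $Q_1$ moves the first coordinate and $Q_2$ the second.

\begin{lemma}\label{l1}
We have
\begin{equation}\label{dual}
\Delta_n(m)=\sup_{|z|\le n}\Bigl\{\int z\,\dd m-\frac12\|z\|_2^2\Bigr\}.
\end{equation}
The functional $\Delta_n$ is increasing on nonnegative measures, and
\[
\Delta_n(m)=\Delta_n(m_+)+\Delta_n(m_-),\qquad
\Delta_n(m+m')\le2\Delta_n(m)+2\Delta_n(m').
\]
If the kernels $Q_j,Q_j'$ preserve $\pi$ and $\sum_j|t_j|\le t$, where $t\ge1$, then
\begin{equation}\label{contr}
\Delta_n\Bigl(\sum_jt_j\,m(Q_j\otimes Q_j')\Bigr)\le t^2\Delta_n(m).
\end{equation}
\end{lemma}

\begin{proof}{Lemma \ref{l1}}
Since $n^2\omega(u/n)=\max_{|z|\le n}(zu-z^2/2)$, maximizing pointwise gives (\ref{dual}). The next three claims follow from the definition and (\ref{w2}). The kernel $Q_j\otimes Q_j'$ contracts both the supremum norm and $\|\cdot\|_2$, so by (\ref{dual}) it does not increase $\Delta_n$. Convexity and (\ref{w1}) now give (\ref{contr}).
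\end{proof}

We use Doeblin's splitting. Under $(\Psi_-)$ write $P=\alpha\Pi+\rho Q$, where $\rho=1-\alpha\ge1/2$. The kernel $Q$ preserves $\pi$, and $P^l=(1-\rho^l)\Pi+\rho^lQ^l$. Put $\Gamma_l(\dd x,\dd y)=\pi(\dd x)Q^l(x,\dd y)$.

Each step of the chain is, independently, a {\em cut} with probability $\alpha$. At a cut the next state is drawn from $\pi$; otherwise it is drawn from $Q$. The cuts divide $\{1,\ldots,n\}$ into blocks $B_1,\ldots,B_N$, and we put $B_a=\emptyset$ for $N<a\le n$. For the stationary chain, given the cuts, the blocks carry independent stationary $Q$-chains.

Let $\F_a$ be generated by the first $a$ blocks and their states. Let $\tau\ge1$ be geometric with parameter $\alpha$, and set
\[
\kappa=\alpha/2,\qquad\gamma=\kappa/4,\qquad M=\E[\tau^5e^{\kappa\tau}]<\infty .
\]
Given $\F_a$, the length of $B_{a+1}$ is stochastically at most $\tau$.

Call a bounded symmetric function $\phi$ on $\Sp^2$ {\em $\eps$-admissible} if, for all $x,y$,
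\[
\int\phi(x,u)\pi(\dd u)=0,\qquad\phi(x,y)\ge-\eps/n .
\]
Then $\int|\phi(x,u)|\pi(\dd u)\le2\eps/n$. For such $\phi$ put
\[
f_a(y)=\sum_{i\in B_1\cup\cdots\cup B_a}\phi(\xi_i,y),\qquad V_a=\int\omega(f_a)\,\dd\pi .
\]

\begin{lemma}\label{l2}
Assume $(\Psi_-)$. For each $L\ge1$ there is $\eps_1=\eps_1(L,\alpha)>0$ such that every $\eps_1$-admissible $\phi$ satisfies
\[
\E_\pi\exp\Bigl(L\sum_{a=0}^{n-1}V_a\Bigr)\le\exp\bigl(2LMn^2\|\phi\|_2^2\bigr).
\]
\end{lemma}

\begin{proof}{Lemma \ref{l2}}
Fix $a<n$ and $0\le\lambda\le2Ln$. Put $\ell=|B_{a+1}|$, $g=f_{a+1}-f_a$ and
\[
\psi(x)=\int\phi(x,y)\omega'(f_a(y))\pi(\dd y).
\]
Then $\pi(\psi)=0$ and $|\psi|\le2\eps_1/n$. By the Cauchy--Schwarz inequality with weight $|\phi|$, and by (\ref{w1}), $\pi(\psi^2)\le8\eps_1^2V_a/n^2$. By (\ref{w2}),
\[
\lambda(V_{a+1}-V_a)\le Y_1+Y_2,\qquad
Y_1=\lambda\sum_{j\in B_{a+1}}\psi(\xi_j),\quad Y_2=2\lambda\int\omega(g)\,\dd\pi .
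\]
Here $|Y_1|\le4L\eps_1\ell$ and $0\le Y_2\le8L\eps_1\ell$. Given $\F_a$ and $\ell$, each state in the block has law $\pi$, so conditionally
\[
\E Y_1=0,\qquad\E Y_1^2\le32L^2\eps_1^2\ell^2V_a,\qquad\E Y_2\le2Ln\ell^2\|\phi\|_2^2 .
\]
Choose $\eps_1$ so that $12L\eps_1\le\kappa$ and $32ML\eps_1^2\le1$. Then
$e^{Y_1+Y_2}\le1+Y_1+(Y_1^2+Y_2)e^{\kappa\ell}$, whence
\[
\E_\pi[e^{\lambda(V_{a+1}-V_a)}\mid\F_a]\le\exp\bigl(LV_a+2LMn\|\phi\|_2^2\bigr).
\]
Apply this with $\lambda=2L(n-a-1)$. For $W_a=\exp\{L\sum_{b<a}V_b+2L(n-a)V_a\}$ it gives
\[
\E_\pi[W_{a+1}\mid\F_a]\le W_a\exp\bigl(2LMn\|\phi\|_2^2\bigr).
\]
Since $W_0=1$, the lemma follows.
\end{proof}

For $J\subset\{1,\ldots,n\}$ define
\[
T_J=\sum_{i<j,\ i,j\in J}\phi(\xi_i,\xi_j),\qquad
S_J=-\ln\Bigl(2^{-|J|}\sum_{I\subset J}e^{-T_I}\Bigr),
\]
and omit the subscript when $J=\{1,\ldots,n\}$. Both $T$ and $S$ are symmetric functions of the path.

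As with the counts in Janson (1990), the lower tail of $T$ is light. Its upper tail can be too heavy for our purpose, because a cluster of $k$ observations creates about $k^2$ pairs. The statistic $S$ removes this effect. It is a smoothed form of the deletion method of R\"odl and Ruci\'nski (see Janson and Ruci\'nski, 2004).

\begin{lemma}\label{l3}
Assume $(\Psi_-)$. There is $\eps_0=\eps_0(\alpha)\in(0,\alpha]$ with the following property. Let $\phi$ be $\eps_0$-admissible, and let either $\phi\le\eps_0$ or $P=\Pi$. Put
\[
\mu=\E_\pi T,\qquad\sigma^2=\sup_{l\ge1}\int\phi^2\,\dd\Gamma_l,\qquad v=n^2\|\phi\|_2^2+n\sigma^2 .
\]
Then
\begin{gather}
\E_\pi e^{\mu-T}\le e^{Cv},\label{eT}\\
\E_\pi e^{\pm\gamma(S-\mu/4)}\le e^{Cv},\qquad
\sup_x\E_xe^{\pm\gamma(S-\mu/4)/2}\le Ce^{Cv}.\label{eS}
\end{gather}
\end{lemma}

\begin{proof}{Lemma \ref{l3}}
We may require $4\eps_0\le\alpha\kappa$. Put
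\[
Z_a=\sum_{j\in B_a}\sum_{1\le i<j}\phi(\xi_i,\xi_j),\qquad
Z_a^*=\begin{cases}Z_a,&Z_a\le1,\\4|B_a|,&Z_a>1.\end{cases}
\]
Then $T=\sum_aZ_a$ and $Z_a\ge-\eps_0|B_a|$.

{\em Deletion.} For any $J$ we have $T_I\ge T_{I\cap J}-\eps_0|J^c|$. This gives the first of the inequalities
\begin{equation}\label{lip}
S_J-\eps_0|J^c|\le S\le S_J+|J^c|\ln2 ,
\end{equation}
and the second follows by keeping only the sets $I\subset J$ in the definition of $S$. By Jensen's inequality $S_J\le T_J/4$. Take for $J$ the union of the blocks with $Z_a\le1$. Since $\phi\ge-\eps_0/n$, we have $T_J\le\sum_{a:Z_a\le1}Z_a+\eps_0|J^c|$. As $\ln2+\eps_0/4<1$, we obtain
\begin{equation}\label{del}
S\le\frac14\sum_aZ_a^* .
\end{equation}

{\em Centering.} Let $b(r)=\E_\pi T_{\{1,\ldots,r\}}$, let $r_a=n-|B_1|-\cdots-|B_a|$, and put $d_a=b(r_{a-1})-b(r_a)$. Then $\sum_ad_a=\mu$. After a cut the stationary chain starts afresh, and pairs in different blocks have mean zero. Therefore
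\[
\E_\pi[Z_{a+1}-d_{a+1}\mid\F_a]=0 .
\]
Further, $b(r)-b(r-1)=\sum_{1\le l<r}\rho^l\int\phi\,\dd\Gamma_l$, and the integrals vanish if $P=\Pi$. Thus in both cases of the lemma
\[
|d_a|\le|B_a|\min\{\eps_0,\sigma\}/\alpha .
\]

{\em One block.} Fix $a$, and write $\ell,Z,Z^*,d$ for the quantities belonging to $B_{a+1}$. The variable $Z$ is $\sum_{j\in B_{a+1}}f_a(\xi_j)$ plus at most $\ell^2$ terms from pairs within the block. By convexity, (\ref{w1}) and (\ref{w2}),
\[
\E_\pi[\omega(Z)\mid\F_a,\ell]\le2\ell^2V_a+\ell^4\sigma^2 .
\]
Since $\omega(Z)\ge1/2$ when $Z>1$, we also have $Z^*\le Z+8\ell\omega(Z)$ and $\omega(Z^*)\le8\ell\omega(Z)$.

Let $Y_{a+1}$ stand for either $d-Z$ or $\gamma(Z^*-d)/4$, with the same choice for all $a$. In both cases
\[
2Y_{a+1}\le\kappa\ell,\qquad\omega(Y_{a+1})\le16\ell\omega(Z)+d^2,\qquad
\E_\pi[Y_{a+1}\mid\F_a]\le\E_\pi[\ell\omega(Z)\mid\F_a].
\]
If $y\le y_0$ and $y_0\ge0$, then $e^{2y}\le1+2y+4e^{2y_0}\omega(y)$. Hence, for some $L=L(\alpha)\ge1$,
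\[
\E_\pi[e^{2Y_{a+1}}\mid\F_a]\le\exp\{L(V_a+\sigma^2)\}.
\]

{\em Conclusion.} Require also $\eps_0\le\eps_1(L,\alpha)$. The variable $\exp\sum_a\{2Y_{a+1}-L(V_a+\sigma^2)\}$ has mean at most one. By the Cauchy--Schwarz inequality and Lemma \ref{l2},
\[
\E_\pi e^{\sum_aY_a}\le\Bigl(\E_\pi\exp\Bigl\{L\sum_{a<n}(V_a+\sigma^2)\Bigr\}\Bigr)^{1/2}\le e^{Cv}.
\]
The first choice of $Y$ gives (\ref{eT}). The second, together with (\ref{del}), gives the first bound in (\ref{eS}) with the plus sign.

For the minus sign, attach independent fair marks $\iota_i\in\{0,1\}$ to the observations. The marked chain satisfies $(\Psi_-)$ with the same $\alpha$. The function $\iota\iota'\phi(x,y)$ satisfies the hypotheses, with $\mu/4$ in place of $\mu$ and with no larger $v$. Averaging over the marks in (\ref{eT}) gives $\E_\pi e^{\mu/4-S}\le e^{Cv}$, and Jensen's inequality inserts the factor $\gamma$.

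Finally, run the chain from $x$ and the stationary chain with the same cuts, and let them coincide after the first cut. The paths differ in at most $\tau$ places. By (\ref{lip}) their values of $S$ differ by at most $2\tau$. Since $\E e^{2\gamma\tau}\le M$, the Cauchy--Schwarz inequality gives the second bound in (\ref{eS}).
\end{proof}

\section{Proofs}

In this section $m=\Lambda-\tilde\Lambda$. Both marginals of $m$ vanish.

\begin{proof}{Theorem \ref{t1}}
We interpolate between the kernels and differentiate a norm whose exponent moves with them, as in Gross (1975) and in the theory of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013).

By hypothesis $m\ge-\beta\pi^2$. Put $z=\min\{\dot m,n\}$, so that $z\ge-\beta$ and $m\ge z\pi^2$. The functions
\[
r_1(x)=-\int z(x,y)\pi(\dd y),\qquad r_2(y)=-\int z(x,y)\pi(\dd x)
\]
lie in $[0,\beta]$ almost everywhere. Setting $z=0$ on the exceptional rows and columns makes this true everywhere. They have a common mean $\bar r=(m-z\pi^2)(\Sp^2)$, and the definition of $\delta_n$ gives
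\begin{equation}\label{zb}
n\bar r\le\delta_n,\qquad\|z\|_2^2\le2\beta\delta_n .
\end{equation}

{\em Step 1: the derivative.} For $s\in[0,1]$ the kernel $P_s=\tilde P+s(P-\tilde P)$ satisfies $(\Psi_-)$. Let $\E^s$ refer to its stationary split chain, and let $\xi_a^-$, $\xi_a^+$ be the first and last states of $B_a$.

Let $G\ge0$ be a bounded symmetric function of the path. The derivative of $\E^sG$ is a sum of $n-1$ integrals, in the $i$-th of which the $i$-th transition is replaced by $P-\tilde P$. Now $(P-\tilde P)(x,\dd y)\ge z(x,y)\pi(\dd y)$ for $\pi$-almost all $x$, and a cut contributes the transition $\alpha\pi(\dd y)$. Hence
\[
\frac{\dd}{\dd s}\E^sG\ge\frac1\alpha\E^s\Bigl[G\sum_{a<N}z(\xi_a^+,\xi_{a+1}^-)\Bigr].
\]
Each sequence of $N$ block lengths has probability $\alpha^{N-1}\rho^{n-N}$. So, given $N$, the pieces of the path are exchangeable, and permuting them does not change $G$. Averaging over these permutations gives
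\begin{equation}\label{der}
\frac{\dd}{\dd s}\E^sG\ge\frac1\alpha\E^s[GU],\qquad
U=\frac1N\sum_{a\ne b}z(\xi_a^+,\xi_b^-),
\end{equation}
where $a,b$ range over $1,\ldots,N$.

{\em Step 2: the lower tail of $U$.} Put $t=\eps_0(1/2)/(24\beta)$. We claim that, for an absolute constant $C_1$,
\begin{equation}\label{eU}
\ln\E^se^{-tU}\le C_1\delta_n .
\end{equation}
Condition on the cuts. The function $\bar z(x,y)=z(x,y)+r_1(x)+r_2(y)-\bar r$ has zero mean in each variable, $\bar z\ge-2\beta$, and $\|\bar z\|_2\le\|z\|_2$. If $\bar U$ is formed from $\bar z$ as $U$ is from $z$, then
\[
-U\le-\bar U+\sum_ar_1(\xi_a^+)+\sum_ar_2(\xi_a^-).
\]
The $\xi_a^+$ are independent with law $\pi$, and $0\le3tr_1\le1$. So $\exp\{3t\sum_ar_1(\xi_a^+)\}$ has mean at most $e^{6tn\bar r}\le e^{\delta_n}$. The same holds for the sum with $r_2$.

For $\bar U$ we decouple by a random partition (see de la Pe\~na and Gin\'e, 1999). Take independent fair marks $\iota_a\in\{0,1\}$. Let $\eta_a=\xi_a^+$ if $\iota_a=1$, and $\eta_a=\xi_a^-$ otherwise. The $N$ pairs $(\eta_a,\iota_a)$ are independent and identically distributed, and $\eta_a$ has law $\pi$ and is independent of $\iota_a$. The function
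\[
\phi\bigl((x,\iota),(y,\iota')\bigr)=\frac{12t}N\bigl\{\iota(1-\iota')\bar z(x,y)+\iota'(1-\iota)\bar z(y,x)\bigr\}
\]
is $\eps_0(1/2)$-admissible for sample size $N$, and $N^2\|\phi\|_2^2\le\delta_n$ by (\ref{zb}). The average of its pair sum over the marks is $3t\bar U$. Jensen's inequality and (\ref{eT}) for independent variables show that $e^{-3t\bar U}$ has mean at most $e^{C\delta_n}$, with $C$ absolute. H\"older's inequality now gives (\ref{eU}).

{\em Step 3: integration.} Suppose first that $K_n$ is bounded away from $0$ and $\infty$. Put
\[
\theta(s)=e^{(s-1)/(\alpha t)},\qquad
\Phi(s)=\frac{\ln\E^sK_n^{\theta(s)}}{\theta(s)},\qquad
G=\frac{K_n^{\theta(s)}}{\E^sK_n^{\theta(s)}} .
\]
By (\ref{der}),
\[
\Phi'(s)\ge\frac{\theta'(s)}{\theta(s)^2}\E^s[G\ln G]+\frac{\E^s[GU]}{\alpha\theta(s)}
=\frac{\E^s[G\ln G]+t\,\E^s[GU]}{\alpha t\,\theta(s)} .
\]
By the entropy inequality and (\ref{eU}), the last numerator is at least $-\ln\E^se^{-tU}\ge-C_1\delta_n$. Thus $\Phi(1)\ge\Phi(0)-C_1\delta_n/\theta(0)$. The right side of (\ref{cmp}) does not increase when $C_0$ increases and $\theta$ decreases, so (\ref{cmp}) holds with $C_0=\max\{C_1,24/\eps_0(1/2)\}$.

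For general $K_n$ apply this to $\min\{K_n,k\}+u$, and let $u\downarrow0$ and then $k\to\infty$. The operator inequality follows from $Pg\ge\alpha\pi(g)$ and $\E_xK_n\ge\alpha\E_\pi K_n$.
\end{proof}

\begin{proof}{Theorem \ref{t2}}
We use the formula
\begin{equation}\label{aff}
a_n^2=\inf_F\ \E_\pi F\cdot\tilde\E_\pi F^{-1},
\end{equation}
where $F$ is symmetric and bounded away from $0$ and $\infty$. One direction is the Cauchy--Schwarz inequality. For the other, let $w,\tilde w$ be the densities of the two restricted laws with respect to their sum, take $F^2=(\tilde w+u)/(w+u)$, and let $u\downarrow0$.

{\em Part} (a). We construct a third chain that can be compared with both. The measures $m_+$ and $m_-$ have the same marginals, say $r_1\pi$ and $r_2\pi$, and the same mass $\bar r$. Here $r_1(x)=1-(P\wedge\tilde P)(x,\Sp)$ and $0\le r_1,r_2\le1$. Put
\[
P^\circ(x,\dd y)=(P\wedge\tilde P)(x,\dd y)+k(x,y)\pi(\dd y),
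\]
where
\[
k(x,y)=\begin{cases}r_1(x)+r_2(y)-\bar r,&\bar r\le\alpha/2,\\
r_1(x)r_2(y)/\bar r,&\bar r>\alpha/2.\end{cases}
\]
Then $-\alpha/2\le k\le2/\alpha$. So $P^\circ$ is a transition kernel preserving $\pi$, and
\[
(\alpha/2)\pi\le P^\circ(x,\cdot)\le(P\wedge\tilde P)(x,\cdot)+(2/\alpha)\pi .
\]

We have $\Lambda-\Lambda^\circ=m_+-k\pi^2$ and $\tilde\Lambda-\Lambda^\circ=m_--k\pi^2$. If $\bar r\le\alpha/2$, these measures equal $m_\pm((I-\Pi)\otimes(I-\Pi))$, and (\ref{contr}) bounds their $\Delta_n$ by $16\delta_n$. If $\bar r>\alpha/2$, Lemma \ref{l1} gives the bound $2\delta_n+4/\alpha^2$. This is again at most $C\delta_n$: in (\ref{dual}) take $z=\bar r$ on the positive set of $m$ and $z=0$ elsewhere, to get $\delta_n\ge\bar r^2/2\ge\alpha^2/8$.

Apply Theorem \ref{t1} to the pairs $(P,P^\circ)$ and $(\tilde P,P^\circ)$. With Jensen's inequality it gives
\[
\ln\E_\pi F\ge\E^\circ_\pi\ln F-C\delta_n,\qquad
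\ln\tilde\E_\pi F^{-1}\ge-\E^\circ_\pi\ln F-C\delta_n .
\]
Adding these and using (\ref{aff}), we get $-\ln a_n\le C\delta_n$. The sum of the two error probabilities of any symmetric test is at least $a_n^2/2$ for the stationary chains. Hence $R_n(x)\ge\alpha a_n^2/4$ by $(\Psi_-)$.

{\em Part} (b), {\em Step 1: the pair intensity.} Let $m_l=\rho^l(\Gamma_l-\tilde\Gamma_l)$ be the difference of the two stationary laws of $(\xi_0,\xi_l)$. Let $m_l^*$ be its image under exchange of the coordinates, and put
\[
h=\sum_{l=1}^{n-1}\Bigl(1-\frac ln\Bigr)(m_l+m_l^*),\qquad D=\Delta_n(h).
\]
The measure $h$ is symmetric, its marginals vanish, and the marginals of $|h|$ are at most $(4/\alpha)\pi$. We show that $D$ controls $\delta_n$.

In case (i) suppose $n\ge16\alpha^{-3}$. Let the commuting operators $s$ and $t$ act on measures as $\rho Q\otimes I$ and $I\otimes\rho\tilde Q$. We use the identity
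\[
P^l-\tilde P^l=\sum_{i+j=l-1}P^i(P-\tilde P)\tilde P^j .
\]
With reversibility and the vanishing of the marginals of $m$, it gives
\[
h=2\Theta(s,t)m,\qquad\Theta(s,t)=\sum_{i,j\ge0}\Bigl(1-\frac{i+j+1}n\Bigr)_+s^it^j .
\]
Give a power series $\sum c_{ij}s^it^j$ the submultiplicative norm $\sum|c_{ij}|\rho^{i+j}$. Then $\|(1-s)(1-t)\|\le4$, and
\[
\|1-(1-s)(1-t)\Theta\|\le\frac4n\sum_{i,j\ge0}(i+j+1)\rho^{i+j}\le\frac8{n\alpha^3}\le\frac12 .
\]
So $\Theta$ is invertible with $\|\Theta^{-1}\|\le8$. Since $m=\frac12\Theta^{-1}(s,t)h$, inequality (\ref{contr}) gives $\delta_n\le16D$.

In case (ii) suppose $n\ge2$. Here $m_1\ge\Lambda-\beta\pi^2$ and $m_l\ge-\beta\rho^{l-1}\pi^2$, whence
\[
0\le\Lambda\le2h+(4\beta/\alpha)\pi^2 .
\]
By Lemma \ref{l1}, $\delta_n\le2\Delta_n(\Lambda)+\beta^2\le16D+C$.

The inequalities $-\ln a_n\ge c\delta_n-C$ and (\ref{sep}) are trivial when $\delta_n$ is bounded by a constant. This includes bounded $n$, because $\delta_n\le2n$. In all remaining cases, and always in case (i) with $n\ge16\alpha^{-3}$, we have
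\begin{equation}\label{dD}
\delta_n\le32D .
\end{equation}
We assume (\ref{dD}) from now on.

{\em Step 2: the test function.} Let $h_0$ be whichever of $h_+,h_-$ has the larger $\Delta_n$, so that $\Delta_n(h_0)\ge D/2$. Put $z=\min\{\dot h_0,n\}$, with $z=n$ on a $\pi^2$-null set carrying $h_0^s$, and with $z=0$ on the Hahn set of the opposite sign. We may take $z$ symmetric. Then
\[
0\le z\le n,\qquad\Bigl|\int z\,\dd h\Bigr|\ge D/2,\qquad\|z\|_2^2\le2D .
\]
Since $z\pi^2\le|h|$, the function $r(x)=\int z(x,y)\pi(\dd y)$ is at most $4/\alpha$ almost everywhere. Set $z=0$ on the exceptional rows and columns, which are null also for $|h|$. For $0<\eps\le\eps_0$ let
\[
\phi(x,y)=\frac{\eps\alpha}{8n}\{z(x,y)-r(x)-r(y)+\pi(r)\}.
\]
This function is $\eps$-admissible, $|\phi|\le\eps$, and $n^2\|\phi\|_2^2\le\eps^2D$. In the notation of Lemma \ref{l3}, applied to both chains,
\begin{equation}\label{gap}
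|\mu-\tilde\mu|=\frac n2\Bigl|\int\phi\,\dd h\Bigr|\ge\frac{\eps\alpha}{32}D .
\end{equation}

We next bound $\sigma$ and $\tilde\sigma$. In both cases $\tilde\Gamma_1\le2\beta n\pi^2$. Hence $\tilde\Gamma_l\le2\beta n\pi^2$ and
\[
\Gamma_l\le2\beta n\pi^2+\rho^{-1}m(I\otimes Q^{l-1}).
\]
Use (\ref{dual}) with the function $n\phi^2/\eps^2$, and then (\ref{contr}). This gives
\[
n\int\phi^2\,\dd\bigl(m(I\otimes Q^{l-1})\bigr)\le\eps^2\delta_n+\tfrac12n^2\|\phi\|_2^2 .
\]
In view of (\ref{dD}) we conclude that $v+\tilde v\le C\eps^2D$.

{\em Step 3: the test.} Suppose $\mu\ge\tilde\mu$; otherwise change the sign of $S$ and of both means below. Taking $F=e^{-\gamma S}$ in (\ref{aff}) and using (\ref{eS}), we get
\[
a_n^2\le\exp\{-\gamma(\mu-\tilde\mu)/4+C\eps^2D\}.
\]
For $A=\{S\le(\mu+\tilde\mu)/8\}$, Markov's inequality and (\ref{eS}) give
\[
\|{\bf K}_{n,A}\|+\|\tilde{\bf K}_{n,A^c}\|\le C\exp\{-\gamma(\mu-\tilde\mu)/16+C\eps^2D\}.
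\]
Choose $\eps$ small in terms of $\alpha$ and $\beta$. By (\ref{gap}) and (\ref{dD}) both exponents are then at most $-c\delta_n$. This proves (\ref{sep}) and both lower bounds for $-\ln a_n$.

Since $R_n(x)\le1/2$, part (a) and (\ref{sep}) yield $\ln(1/R_n(x))\asymp1+\delta_n$. Finally, ${\cal E}_n/2\le\Delta_n(\Lambda)\le{\cal E}_n$, and $\Delta_n(\Lambda)\ge1/2$ by (\ref{dual}) with $z=1$. In case (ii), $\Delta_n(\tilde\Lambda)\le\beta^2/2$, so Lemma \ref{l1} gives $1+\delta_n\asymp{\cal E}_n$.
\end{proof}

\begin{proof}{Theorem \ref{t3}}
Write $p_{01}=p(\xi_0,\xi_1)$ and ${\cal H}_n=n\E_\pi\ln(1+p_{01}/n)$. If $\Lambda^s\ne0$, the symmetric event that $p(\xi_i,\xi_j)=\infty$ for some $i\ne j$ is $\pi^n$-null but has positive probability for the chain. Both sides are then infinite. So assume $\Lambda^s=0$.

{\em Lower bound.} Let $T^*$ be the maximum of $\sum\ln^+(p(x_i,x_j)/n)$ over families of disjoint ordered pairs $(i,j)$, $i\ne j$. Then $e^{T^*}$ is at most the sum, over all such families, of $\prod(p(x_i,x_j)/n-1)_+$. There are at most $n^{2k}/k!$ families of size $k$, so
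\[
\int e^{T^*}\dd\pi^n\le\exp\Bigl\{n\int(p-n)_+\dd\pi^2\Bigr\}\le e^{{\cal E}_n}.
\]
Use the pairs $(1,2),(3,4),\ldots$ to bound $T^*$ from below under the chain. The entropy inequality gives
\[
H_n\ge\lfloor n/2\rfloor\,\E_\pi\ln^+(p_{01}/n)-{\cal E}_n .
\]
Since $n\ln(1+u/n)\le\min\{u,n\}+n\ln^+(u/n)$, it follows that ${\cal H}_n\le3H_n+4{\cal E}_n$. By Theorem \ref{t2} with $\tilde P=\Pi$, we have $H_n\ge-2\ln a_n\ge c{\cal E}_n-C$. Thus ${\cal H}_n\le C(1+H_n)$.

{\em Upper bound.} Let $X_1,\ldots,X_n$ be the stationary path in uniformly random order, and let $I(\cdot\,;\cdot)$ denote mutual information. By the chain rule and exchangeability,
\begin{equation}\label{mi}
H_n\le\sum_{j=2}^nI(X_j;X_1,\ldots,X_{j-1})\le n\,I(X_n;X_1,\ldots,X_{n-1}).
\end{equation}
Here $X_n=\xi_J$, with $J$ uniform and independent of the chain.

Remove the index $J$ and split only the steps not adjacent to it. The other $n-1$ indices fall into $N$ blocks, of which $k$ lie to the left of $J$. Given $N$ and $k$, all sequences of block lengths are equally likely.

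Relabel the blocks at random, as follows. If $0<k<N$, divide the labels into two groups of sizes $N_-=\lfloor N/2\rfloor$ and $N_+=N-N_-$. Choose a uniform labelling among those which put the block ending at $J-1$ in the first group and the block starting at $J+1$ in the second. If $k=0$ or $k=N$, only one of these two blocks exists, and its group contains all $N$ labels. Each nonempty group has at least $N/3$ labels.

Let ${\cal G}$ be generated by $N$, $k$ and the relabelled lengths. Given ${\cal G}$, the labels of the blocks adjacent to $J$ are independent and uniform in their groups, and $\xi_J$ has law $\pi$. Take as reference measure the product of $\pi$ and the laws of stationary $Q$-chains of the given lengths. With respect to it, the conditional density of $\xi_J$ and the relabelled blocks is $Y_-Y_+$, where
\[
Y_-=\frac1{N_-}\sum_{a\text{ in group 1}}p(\xi_a^+,\xi_J),\qquad
Y_+=\frac1{N_+}\sum_{a\text{ in group 2}}p(\xi_J,\xi_a^-),
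\]
and the factor for an absent group is one.

Mutual information is at most the relative entropy with respect to any product measure. Also, $(X_1,\ldots,X_{n-1})$ is obtained by shuffling the states in the blocks. Hence the last information in (\ref{mi}) is at most $\E\ln Y_-+\E\ln Y_+$.

In each of the sums one term is distributed as $p_{01}$, and the other terms have conditional mean one given the corresponding pair of states. By Jensen's inequality and concavity,
\[
\E[\ln Y_\pm\mid{\cal G}]\le\E_\pi\ln\Bigl(1+\frac{p_{01}}{N_\pm}\Bigr)\le\frac{{\cal H}_n}{N_\pm}\le\frac{3{\cal H}_n}N .
\]
The variable $N-1$ stochastically dominates a binomial variable with parameters $n-2$ and $\alpha$, so $\E N^{-1}\le1/(\alpha(n-1))$. Thus $H_n\le12{\cal H}_n/\alpha$. Since ${\cal H}_n\ge{\cal E}_n\ln2\ge1/3$, we get $1+H_n\le C{\cal H}_n$.
\end{proof}

\begin{proof}{Corollaries \ref{c1} and \ref{c2}}
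In Corollary \ref{c1} both densities lie in $[0,n]$. So case (i) of Theorem \ref{t2} applies with $\beta=1$, and $2\delta_n$ is the displayed sum.

In Corollary \ref{c2} the density is bounded below, so $(\Psi_-)$ holds. Moreover,
\[
{\cal E}_n\asymp\int_0^{1/2}u^{-q}\min\{u^{-q},n\}\,\dd u,\qquad
{\cal H}_n\asymp n\int_0^{1/2}u^{-q}\ln(1+u^{-q}/n)\,\dd u .
\]
For $q>0$ split both integrals where $u^{-q}=n$; for $q=0$ both quantities are of order one. This gives the stated orders, and Theorems \ref{t2} and \ref{t3} complete the proof.
\end{proof}

\bigskip\noindent{\bf References}
{\parindent=0pt\parskip=3pt

Bai, Z., Hsing, T., 2005. The broken sample problem. Probab. Theory Related Fields 131, 528--552.

de Bernardini, D.F., Gallesco, C., Popov, S., 2018. On uniform closeness of local times of Markov chains and i.i.d. sequences. Stochastic Process. Appl. 128, 3221--3252.

de la Pe\~na, V.H., Gin\'e, E., 1999. Decoupling: From Dependence to Independence. Springer, New York.

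Gross, L., 1975. Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1061--1083.

Han, Y., Niles-Weed, J., 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Harchaoui, Z., Liu, L., Pal, S., 2020. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

Janson, S., 1990. Poisson approximation for large deviations. Random Structures Algorithms 1, 221--229.

Janson, S., Ruci\'nski, A., 2004. The deletion method for upper tail estimates. Combinatorica 24, 615--640.

Kolmogorov, A.N., 1949. A local limit theorem for classical Markov chains. Izv. Akad. Nauk SSSR Ser. Mat. 13, 281--300.

Mossel, E., Oleszkiewicz, K., Sen, A., 2013. On reverse hypercontractivity. Geom. Funct. Anal. 23, 1062--1097.

Nagaev, A.V., 2001. An asymptotic formula for the Bayes risk in discriminating between two Markov chains. J. Appl. Probab. 38A, 131--141.

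Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains. Teor. Veroyatnost. i Primenen. 2, 389--416.

Pemmasani, A., 2026. What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587.

Szewczak, Z.S., 2007. Edgeworth expansions in operator form. arXiv:0712.4199.

}
\end{document}
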